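# Counting the Exceptions in Inductive Inference with a Grammar for the Complement

Claude

*Autonomous unpublished manuscript*

We ask how many recursive languages a machine must fail to identify in the limit when it receives positive examples and a grammar for the complement. Languages are counted by their least grammar in an optimal Gödel numbering, so that $\Theta(n)$ recursive languages have a grammar below $n$. If the supplied grammar is correct, the number of exceptions can be kept within $h(n)$ exactly when $h$ is bounded below by an unbounded nondecreasing limit-recursive function. This characterization relativizes to every oracle that is not high, while high oracles remove all exceptions. If a recursive machine may change its mind only $e^a$ times on grammar number $e$, for a fixed integer $a\ge 1$, the least possible number of exceptions is $\Theta(n^{1/a})$. If the grammar may contain one error, or is replaced by a sequence of grammars that converges only semantically, every recursive machine has $\Omega(n)$ exceptions. The last bound holds even for behaviorally correct identification with boundedly many anomalies.

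## 1. INTRODUCTION

An employer wants a grammar for a language. The programmer is shown examples of the language and is handed a grammar for everything that lies outside it. No programmer can complete every such assignment. We would like to know how rare the failures can be, and how much more common they become when the employer's grammar is slightly wrong or is forever being rewritten.

This setting goes back to Freivalds and Wiehagen [FW79]. Fulk [Ful02] proved that a sequence of eventually correct grammars is less useful than one correct grammar, and that each further error in the grammar makes it less useful. Each separation rests on a specially built class. Neither class separates the criteria once the standard of success is relaxed: the first can be identified behaviorally correctly from the changing grammars, and the second consists of bounded variants of a single language.

We measure these differences on the class of all recursive languages. Among those with a grammar below $n$, we count the ones that a machine fails to identify. For recursive machines and an optimal numbering the answers are as follows.

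| Additional information | Least possible number of exceptions |
|---|---|
| A correct grammar | At most $h(n)$ iff $h$ majorizes an unbounded nondecreasing limit-recursive function (Theorem 2) |
| A correct grammar $e$, with $e^a$ mind changes allowed | $\Theta(n^{1/a})$ (Corollary 1) |
| A grammar with at most one error | $\Theta(n)$ (Corollary 2) |
| A semantically convergent sequence | $\Theta(n)$ (Corollary 2) |

Thus a correct grammar lets one machine identify all but, say, $\log^* n$ of these languages, whereas either of Fulk's weakenings costs a constant fraction of them. The upper bound is a short argument. Most of the paper is devoted to the matching lower bounds.

Our learner uses the method of [FW79] and of Jain and Sharma [JS93] for learning from a bound on program size. Adleman and Blum [AB91] proved that the oracles which permit identification of all recursive functions are the high ones (see also [KS96]). Theorem 2 shows that a grammar for the complement does not lower this threshold, and determines what can be done below it. Without additional information, the size of what a machine must miss was studied by Fortnow et al. [FFG+98] and by Case and Fulk [CF99]. Jain, Stephan, and Zeugmann [JSZ21] count the bits of advice that a learner needs. Counting failures in an optimal numbering comes from work on the halting problem [Lyn74, Sch74, BDS16].

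## 2. MATHEMATICAL PRELIMINARIES

Unexplained notions are as in Soare [Soa87]. We write $N$ for the natural numbers, $N_l$ for $\{x\mid x<l\}$, and $\overline L$ for $N-L$. We fix a recursive pairing bijection $\langle\cdot,\cdot\rangle$ and an acceptable numbering $\varphi$. The domain of $\varphi_i$ is $W_i$, and $i$ is a *grammar* for it. The finite part enumerated in $s$ steps is $W_{i,s}$. The least grammar for $L$ is $\mu(L)$. The class of recursive languages is REC. We write $X=^aY$ if the two sets differ in at most $a$ elements, and $X=^*Y$ if they differ in finitely many. "Almost all" means all but finitely many.

An *order* is an unbounded nondecreasing function from $N$ to $N$. The jump of $A$ is $A'$. By the limit lemma, the $A'$-recursive functions are the limits of $A$-recursive approximations. For $A=\varnothing$ they are called *limit-recursive*. The set $A$ is *high* if $\varnothing''\le_T A'$. The set $\mathrm{Inf}=\{i\mid W_i\text{ is infinite}\}$ is $\Pi_2$-complete.

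We call $\varphi$ *optimal* if for each uniformly r.e. sequence $V_0,V_1,\ldots$ there are a recursive $t$ and an integer $c$ with $W_{t(k)}=V_k$ and $t(k)<c(k+1)$ for all $k$. In other words, translation into $\varphi$ adds only a constant number of bits. Schnorr's optimal Gödel numberings [Sch74] have this property. We assume optimality only where we say so.

**LEMMA 1.** *Let $\varphi$ be optimal.*

(a) *An effective construction of a uniformly r.e. sequence $V_0,V_1,\ldots$ may use grammars $e_k$ for the sets $V_k$ themselves, where $k\mapsto e_k$ is recursive and $e_k<c(k+1)$ for some constant $c$.*

(b) *There is an integer $\kappa$, depending only on $\varphi$, with the following property. In any uniformly r.e. sequence of distinct languages, $\Omega(n)$ members have a grammar below $n$, and for infinitely many $m$ at least $m$ members have a grammar below $\kappa m$.*

*Proof.* Put $V^d_k=\{x\mid\langle k,x\rangle\in W_d\}$.

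(a) Apply optimality to the sequence that has $V_k^d$ in position $2^d(2k+1)-1$. This gives grammars $t(d,k)$ for $V^d_k$ that are linearly bounded in $k$ for each $d$. Run the construction with $e_k=t(d,k)$. By the recursion theorem, $d$ can be chosen so that $V_k=V^d_k$ for all $k$.

(b) The first assertion is immediate from optimality. For the second we code $d$ into the length of the index, as in [BDS16, Theorem 3.1(b)]. Put $U_0=\varnothing$, and $U_{2^r+p}=V^d_p$ for $r=\langle d,y\rangle$ and $p<2^r$. Let $c$ be the constant for this sequence, and take $\kappa=2c$. For the sequence with index $d$, every $m=2^{\langle d,y\rangle}$ works. ∎

In particular, if $\varphi$ is optimal then $\Theta(n)$ recursive languages have a grammar below $n$.

### 2.1. Learning with Additional Information

A *text* for $L$ is an infinite sequence $T$ of numbers and pause symbols $\#$ whose set of numbers, $\mathrm{content}(T)$, is $L$ [Gol67]. Its initial segment of length $s$ is $T[s]$. The text $T_L$ has $x$ in position $x$ if $x\in L$, and $\#$ otherwise.

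A *machine* $\mathbf M$ is a total recursive function, or a total $A$-recursive function when an oracle $A$ is mentioned. On a text $T$ and an infinite sequence $G$ of grammars, its *conjectures* are $\mathbf M(T[s],G[s])$ for $s=1,2,\ldots$. We write $\mathbf M(\sigma,e)$ when the second argument consists of $|\sigma|$ copies of $e$. All target languages are recursive.

**DEFINITION 1** [Ful02]. $G$ is $\mathbf C^a$-*advice* for $L$ if it converges to some $e$ with $W_e=^a\overline L$. We abbreviate $\mathbf C^0$ to $\mathbf C$. The sequence $G$ is $\mathbf{CS}$-*advice* for $L$ if $W_{G(s)}=\overline L$ for almost all $s$.

**DEFINITION 2.** Let $\mathbf X$ be $\mathbf C^a$ or $\mathbf{CS}$. We say that $\mathbf M$ $\mathbf{XTxtY}$-*identifies* $L$ if condition $\mathbf Y$ below holds for every text $T$ for $L$ and all $\mathbf X$-advice $G$ for $L$.

- $\mathbf{Ex}$: the conjectures converge to a grammar for $L$.
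- $\mathbf{Bd}$: for some $b\in N$, which may depend on $T$ and $G$, almost all conjectures $j$ satisfy $W_j=^bL$.
- $\mathbf{Bc}^*$: almost all conjectures $j$ satisfy $W_j=^*L$.

The name of a criterion also denotes the collection of classes that one machine can identify under it.

Condition $\mathbf{Bd}$ is very liberal. It follows from convergence to a grammar for a finite variant of $L$, and from behaviorally correct identification with any fixed number of anomalies [CL82, CS83].

In [Ful02] convergence is written as an iterated limit in the lengths of the two inputs, but the proof of Theorem 1 there advances both inputs together. We follow the proof. (An inner limit would compute the least $j$ with $\mathrm{content}(T[s])\subseteq W_j$ and $W_j\cap W_{G(s)}=\varnothing$. This would put REC in $\mathbf{CSTxtEx}$ and leave nothing to separate.)

**DEFINITION 3.** For $f:N\to N$, the machine $\mathbf M$ $\mathbf{CTxtEx}_f$-*identifies* $L$ if it $\mathbf{CTxtEx}$-identifies $L$ and also meets the following bound. For each grammar $e$ for $\overline L$, it changes its conjecture at most $f(e)$ times on any text for $L$ with the constant advice $e,e,\ldots$.

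**DEFINITION 4.** For a criterion $\mathbf I$, let $\mathrm{miss}_{\mathbf I}(\mathbf M,n)$ be the number of $L\in\mathrm{REC}$ with $\mu(L)<n$ that $\mathbf M$ does not $\mathbf I$-identify.

## 3. RESULTS

For nondecreasing $g:N\to N$ let
$$\mathscr S_g=\{L\in\mathrm{REC}\mid \mu(L)<g(\mu(\overline L))\}.$$

**THEOREM 1.** *Let $g$ be nondecreasing and $A'$-recursive. Some $A$-recursive machine $\mathbf M$ $\mathbf{CTxtEx}$-identifies $\mathscr S_g$, and*
$$\mathrm{miss}_{\mathbf{CTxtEx}}(\mathbf M,g(m))\le m\quad\text{for all }m.$$
*If $g$ is recursive, both assertions hold for $\mathbf{CTxtEx}_g$ with a recursive machine.*

*Proof.* Let $g_s$ be an $A$-recursive approximation to $g$, with $g_s=g$ if $g$ is recursive. At step $s$, with $e=G(s-1)$, compute
$$J_s=\{j<g_s(e)\mid W_{j,s}\cap W_{e,s}=\varnothing\}.$$
Output a grammar for $\bigcup_{j\in J_s}W_j$ that depends only on $J_s$.

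Suppose $L\in\mathscr S_g$ and $G$ converges to a grammar $e$ for $\overline L$. Then $J_s$ converges to $\{j<g(e)\mid W_j\subseteq L\}$. This set contains $\mu(L)$, because $\mu(L)<g(\mu(\overline L))\le g(e)$. So the final conjecture generates $L$. If $g_s=g$ and $G$ is constant, $J_s$ can only shrink, so it changes at most $g(e)$ times.

If a recursive $L\notin\mathscr S_g$ has $\mu(L)<g(m)$, then $g(\mu(\overline L))<g(m)$, and so $\mu(\overline L)<m$. At most $m$ languages satisfy this. ∎

The next theorem shows that no machine achieves a rate beyond those of Theorem 1, unless its oracle is high.

**THEOREM 2.** (a) *If $A$ is high, some $A$-recursive machine $\mathbf{CTxtEx}$-identifies* REC.

(b) *Suppose $A$ is not high, and let $h:N\to N$. There is an $A$-recursive $\mathbf M$ with $\mathrm{miss}_{\mathbf{CTxtEx}}(\mathbf M,n)\le h(n)$ for all $n$ iff there is an $A'$-recursive order $u$ with $u(n)\le h(n)$ for all $n$.*

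*Proof.* (a) The partial function that sends $e$ to the least $j$ with $W_j=\overline{W_e}$ is partial $\varnothing''$-recursive. Hence it is partial $A'$-recursive, and on its domain it is the limit of a total $A$-recursive approximation. The machine applies this approximation to the latest grammar supplied.

(b) Given $u$, put $g(m)=\min\{n\mid u(n)>m\}$. Then $n<g(u(n))$, so the machine of Theorem 1 has at most $u(n)$ exceptions below $n$.

For the converse fix an $A$-recursive $\mathbf M$. A recursive construction cannot observe $\mathbf M$. We therefore build languages in pairs, so that at every step the current data are right for at least one member of the pair.

For each $k=\langle i,r\rangle$ we enumerate two sets $Z_0,Z_1$, suppressing $k$ in the notation. Both start as $N_k$. A marker starts at $x_{k+1}=k+1$. The pairs $(j,b)\in N\times\{0,1\}$ are ordered by $2j+b$ and are initially unused. Step $s$, for $s>k$, is as follows.

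1. If some unused pair $(j,b)$ has $j<\mathrm{card}(W_{i,s})$ and $x_s\in W_{j,s}$, take the least such pair, declare it used, and put $x_s$ into $Z_b$.
2. If a pair was just used, or if $W_{i,s+1}\ne W_{i,s}$, set $x_{s+1}=s+1$. Otherwise set $x_{s+1}=x_s$.

Let $e_b$ be a grammar for $Z_b$, computed from $k$. Let $L_b=\overline{Z_b}$, and let $L_{b,s}$ be the complement of the part of $Z_b$ enumerated before step $s$. The least element of $L_b$ is $k$.

Both languages are recursive. If $W_i$ is finite, only finitely many pairs are used, the marker comes to rest, and $Z_0,Z_1$ are finite. If $W_i$ is infinite, then $x_s\to\infty$ and $L_b$ agrees with $L_{b,s}$ below $x_s$. In this second case a decision procedure for $L_b$ can be computed from $k$.

The only number below $s$ that can enter either set at step $s$ or later is $x_s$, and it enters at most one of them. Hence
$$\text{for every } s>k \text{ there is } b \text{ with } T_{L_{b,s}}[s]=T_{L_b}[s].\tag{1}$$

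Let $P$ be the set of those $k$ for which there are $j_0,j_1$ such that, for almost all $s$,

(i) $x_s\notin W_{j_0,s}\cup W_{j_1,s}$, and

(ii) $\mathbf M(T_{L_{b,s}}[s],e_b)=j_b$ for at least one $b$.

This condition is $\Sigma_2$ in $A$, so $P$ is r.e. in $A'$.

**CLAIM 1.** *If $W_i$ is infinite and $k\notin P$, then $\mathbf M$ fails on $L_0$ or $L_1$.*

*Proof.* Suppose that for both $b$ the machine converges on $T_{L_b}$ and $e_b$ to a grammar $j_b$ for $L_b$. By (1), condition (ii) holds for almost all $s$.

The pair $(j_b,b)$ is never used, since using it would put an element of $W_{j_b}=L_b$ into $Z_b$. For large $s$ we have $j_b<\mathrm{card}(W_{i,s})$, and no smaller pair is used at step $s$. For these $s$ it follows that $x_s\notin W_{j_b,s}$. So (i) also holds for almost all $s$, and $k\in P$. ∎

**CLAIM 2.** *If $W_i$ is finite and $k\in P$, then $\mathbf M$ fails on $L_0$ or $L_1$.*

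*Proof.* Let $j_0,j_1$ witness $k\in P$. The final position of the marker belongs to both $L_0$ and $L_1$. By (i) it belongs to neither $W_{j_0}$ nor $W_{j_1}$. For large $s$ we have $L_{b,s}=L_b$. So by (ii), for some $b$, the machine outputs the wrong grammar $j_b$ infinitely often on $T_{L_b}$ and $e_b$. ∎

**CLAIM 3.** *There are $A'$-recursive sequences of distinct numbers $k_0,k_1,\ldots$ and of bounds $p_0<p_1<\cdots$ such that, for each $t$, $\mathbf M$ fails on a recursive language with least element $k_t$ and a grammar below $p_t$.*

*Proof.* The set $Y=\{\langle i,r\rangle\in P\mid W_i\text{ is finite}\}$ is r.e. in $A'$.

Suppose $Y$ is infinite, and let $k_0,k_1,\ldots$ list it. For $k\in Y$, the oracle $\varnothing'$ finds a step after which the marker never moves. It thereby finds grammars for both $L_0$ and $L_1$. Choose $p_t$ above these two grammars and above all earlier bounds, and apply Claim 2.

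Suppose $Y$ is finite. The set $P_1=\{i\mid(\exists r)\,\langle i,r\rangle\in P\}$ is r.e. in $A'$, and $P_1-\mathrm{Inf}$ is finite. If $\mathrm{Inf}\subseteq P_1$, then $\mathrm{Inf}$ and its complement are both r.e. in $A'$, so $A$ is high. Hence there is $i\in\mathrm{Inf}-P_1$. Put $k_t=\langle i,t\rangle$. Grammars for both languages can now be computed from $t$. Choose $p_t$ as before and apply Claim 1. ∎

The function $u(n)=\mathrm{card}\{t\mid p_t\le n\}$ is an $A'$-recursive order, and $u(n)\le\mathrm{miss}_{\mathbf{CTxtEx}}(\mathbf M,n)$. This proves the theorem. ∎

The machine of Theorem 1 pays for having few exceptions with many mind changes. With $f(e)$ mind changes it has at most $m$ exceptions below $f(m)$. When $f(m)\ge m$, this is best possible up to constant factors in the argument and the value of $f$.

**THEOREM 3.** *Let $\varphi$ be optimal and let $f$ be recursive and nondecreasing. For every recursive $\mathbf M$ there is an integer $c$ such that, for all $m\ge1$,*
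$$\mathrm{miss}_{\mathbf{CTxtEx}_f}\bigl(\mathbf M,\;c\,(m+f(cm))\bigr)\ \ge\ m.$$

*Proof.* We force a mind change by removing an element from the target language. This may ruin the grammar that was enumerating the target. Treating $m$ targets separately would therefore use about $m\cdot f(cm)$ grammars. To turn the product into a sum, we arrange the targets in a chain and hand each ruined grammar to a larger target. Reusing an abandoned enumeration for a larger set is a familiar device [Fri58].

Let $R_t=\{\langle t,z\rangle\mid z\in N\}$ and $B_t=R_0\cup\cdots\cup R_t$. We enumerate finite sets $D_t\subseteq R_t$, initially empty, and put $L_t=B_t-D_t$. These languages are recursive and distinct. By Lemma 1(a), the construction may use grammars $e_t<c_0(t+1)$ for $\overline{L_t}=\overline{B_t}\cup D_t$.

For each power of two $m$, a separate *process $m$* handles the $2m$ *levels* $t$ with $2m\le t<4m$. Level $t$ keeps a number $l_t$, initially $0$, and a grammar $j_t$, initially undefined. The level is *ready* if it has so far acted at most $f(e_t)$ times and there are $s,y,j$ with
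$$l_t<s\le y,\qquad j=\mathbf M(T_{B_t-D_t}[s],e_t),\qquad j\ne j_t,\qquad y\in R_t\cap W_j.\tag{2}$$
Here $D_t$ has its current value, and $j\ne j_t$ counts as true while $j_t$ is undefined. Readiness is an r.e. condition.

The process works in rounds. In each round it searches until it has found $m$ ready levels. Each of these levels then *acts*: it puts $y$ into $D_t$ and sets $l_t=y$ and $j_t=j$.

Let $F=f(4c_0m)$. Each level acts at most $F+1$ times, and each completed round contains $m$ actions. So at most $2F+2$ rounds are completed, after which one round runs forever.

**CLAIM 4.** *For more than $m$ levels $t$ of process $m$, the machine does not $\mathbf{CTxtEx}_f$-identify $L_t$.*

*Proof.* In the last round fewer than $m$ levels are ready. Let $t$ be any other level, and suppose that $\mathbf M$ converges on $T_{L_t}$ and $e_t$ to a grammar $j$ for $L_t$.

If $j_t$ is defined, then $W_{j_t}$ meets $D_t$, so $j\ne j_t$. Also $R_t\cap W_j$ is infinite. Thus (2) can be satisfied. Since level $t$ is not ready, it must have acted $f(e_t)+1$ times.

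Neither an action with length $s$ nor any later action changes $D_t$ below $s$, and successive actions use increasing lengths. The conjectures used in the actions therefore occur, in that order, on $T_{L_t}$ and $e_t$. Each differs from the preceding one, and the last differs from the limit $j$. This makes at least $f(e_t)+1$ mind changes. ∎

Put $Q(m)=2m+2f(4c_0m)+2$.

**CLAIM 5.** *There are sets $V_{m,p}$, r.e. uniformly in $m$ and $p$, such that each language $L_t$ of process $m$ equals $V_{m,p}$ for some $p<Q(m)$.*

*Proof.* We keep one enumerator at each level. At time $z$ of the process, the enumerator at level $t$ lists the current set $(B_t-D_t)\cap N_z$.

Suppose that a round ends and the levels $t_1<\cdots<t_m$ act. We retire the enumerator at $t_m$, move the one at $t_i$ to $t_{i+1}$ for each $i<m$, and start a new one at $t_1$.

At all times, everything listed by the enumerator now at level $t$ lies in the current set $B_t-D_t$. Indeed, $D_t$ changes only when level $t$ receives a different enumerator. That enumerator is either new or has listed only elements of $B_{t'}$ for some $t'<t$, and $B_{t'}\subseteq B_t-R_t$.

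In the last round, the enumerator at level $t$ therefore goes on to list exactly $L_t$. There are $2m$ initial enumerators and one more for each completed round, hence at most $Q(m)$ in all. Number them from $0$ in order of creation. Let $V_{m,p}$ be the set listed by number $p$, or $\varnothing$ if it is never created. ∎

It remains to give these sets small grammars. For each $r$ with $Q(1)\le2^r$, let $m_r$ be the largest power of two with $Q(m_r)\le 2^r$. Put $U_{2^r+p}=V_{m_r,p}$ for $p<2^r$, and let all other $U_k$ be empty. By optimality, $\mu(U_k)<c_1(k+1)$ for some $c_1$. Claims 4 and 5 then give more than $m_r$ exceptions below $c_12^{r+1}$.

Now let $m\ge1$ be arbitrary. Take a power of two $m'$ with $m\le m'<2m$, and the least $r$ with $Q(m')\le2^r$. Then $m_r\ge m$, and
$$c_12^{r+1}<4c_1Q(2m)\le 24c_1m+8c_1f(8c_0m).$$
The theorem follows with $c=\max(24c_1,8c_0)$. ∎

**COROLLARY 1.** *Let $\varphi$ be optimal, and consider recursive machines under $\mathbf{CTxtEx}_f$.*

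(a) *If $f(e)=e^a$ for an integer $a\ge1$, some machine has $O(n^{1/a})$ exceptions below $n$, and every machine has $\Omega(n^{1/a})$.*

(b) *If $f$ is recursive and nondecreasing, some machine has $o(n)$ exceptions below $n$ iff $f(e)/e\to\infty$.*

*Proof.* Part (a) is immediate from Theorems 1 and 3. If $f(e)/e\to\infty$ and $\varepsilon>0$, then $f(\lceil\varepsilon n\rceil)\ge n$ for large $n$, so Theorem 1 gives $o(n)$. Otherwise $f(e)\le Ke$ for some integer $K$ and infinitely many $e$. For these $e$, Theorem 3 gives at least $\lfloor e/c\rfloor$ exceptions below $(1+cK)e$. ∎

We turn to the two weaker kinds of advice. For these, no number of mind changes makes the exceptions rare.

**THEOREM 4.** *Let $\mathbf I$ be $\mathbf{CSTxtBd}$ or $\mathbf C^1\mathbf{TxtBd}$. For every recursive $\mathbf M$ there is an infinite, uniformly recursive sequence of distinct languages, none of which $\mathbf M$ $\mathbf I$-identifies.*

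*Proof.* For each $k$ we enumerate a set $Z=\bigcup_sZ_s$ in stages. By the recursion theorem with parameters, we may use a grammar $e=e_k$ for $Z$, computed from $k$. Put $L^k=\overline Z$.

For each $x$ define a grammar $e(x)$ as follows. In the case of $\mathbf{CS}$, it is a grammar for $W_e\cup\{x\}$, computed from $e$ and $x$. In the case of $\mathbf C^1$, it is $e$ itself.

Stage $s$ begins with a number $l_s$, a set $Z_s\subseteq N_{l_s}$, a text segment $\sigma_s$ with content $N_{l_s}-Z_s$, and a sequence $\gamma_s$ of $|\sigma_s|$ grammars. Initially $l_0=k+1$, $Z_0=N_k$, $\sigma_0=(k)$, and $\gamma_0=(e)$.

*Stage $s$.* Search for

- a number $x\ge l_s$,
- a nonempty text segment $\tau$ whose content is disjoint from $Z_s\cup\{x\}$, and
- a set $D$ of $s+1$ numbers, all larger than $x$ and than every number in $\tau$,

such that $D\subseteq W_j$, where $j=\mathbf M(\sigma_s\tau,\ \gamma_s\,e(x)^{|\tau|})$. Here $e(x)^{|\tau|}$ denotes $|\tau|$ copies of $e(x)$.

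If the search succeeds, put $Z_{s+1}=Z_s\cup\{x\}\cup D$ and $l_{s+1}=1+\max D$. Let $\sigma_{s+1}$ be $\sigma_s\tau$ followed by a list of $N_{l_{s+1}}-Z_{s+1}$. Extend $\gamma_s$ by copies of $e(x)$ to a sequence $\gamma_{s+1}$ of the same length. The conditions for beginning stage $s+1$ then hold.

*Case 1. For some $k$, some stage $s$ never ends.* Then $W_e=Z_s$. Fix any $x\ge l_s$ and let $L=N-(Z_s\cup\{x\})$. Give $\mathbf M$ the text $\sigma_sT_L$ and the advice consisting of $\gamma_s$ followed by $e(x)$ forever.

In the case of $\mathbf{CS}$, the grammar $e(x)$ generates $\overline L$. In the case of $\mathbf C^1$, its only error is to omit $x$. So the advice is legitimate in both cases. Every conjecture after $\sigma_s$ generates a finite set, since otherwise the search would succeed. As $L$ is infinite, $\mathbf M$ fails on $L$. Letting $x$ vary gives the required sequence.

*Case 2. For every $k$, every stage ends.* Then $l_s\to\infty$ and $Z\cap N_{l_s}=Z_s$, so the languages $L^k$ are uniformly recursive. They are distinct because $\min L^k=k$.

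The union of the $\sigma_s$ is a text for $L^k$. Let $G$ be the union of the $\gamma_s$. Whenever $e(x)$ was appended to $G$, the number $x$ entered $Z$. So every entry of $G$ generates exactly $\overline{L^k}$, and in the case of $\mathbf C^1$ the sequence $G$ is constant. On this input the conjecture found at stage $s$ has at least $s+1$ errors. Hence $\mathbf M$ fails on every $L^k$. ∎

**COROLLARY 2.** *Let $\varphi$ be optimal, let $\kappa$ be as in Lemma 1, and let $\mathbf I$ be $\mathbf{CSTxtBd}$ or $\mathbf C^1\mathbf{TxtBd}$.*

(a) *Every recursive $\mathbf M$ satisfies*
$$\liminf_{n}\frac{\mathrm{miss}_{\mathbf I}(\mathbf M,n)}{n}>0\qquad\text{and}\qquad\limsup_{n}\frac{\mathrm{miss}_{\mathbf I}(\mathbf M,n)}{n}\ge\frac1\kappa.$$

(b) *The class $\{L\in\mathrm{REC}\mid\mu(L)<\kappa(\mu(\overline L)+1)\}$ is in $\mathbf{CTxtEx}$ but not in $\mathbf I$.*

*Proof.* Part (a) follows from Theorem 4 and Lemma 1(b). The class in (b) is in $\mathbf{CTxtEx}$ by Theorem 1. Under $\mathbf I$, any machine fails on $m$ languages with grammars below $\kappa m$, for some $m\ge1$. Their complements are distinct, so one of these languages has $\mu(\overline L)\ge m-1$. That language belongs to the class. ∎

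The same construction shows that the rates of Theorem 2 cannot be improved, for recursive machines, by relaxing $\mathbf{Ex}$ to $\mathbf{Bd}$.

**COROLLARY 3.** *For every recursive $\mathbf M$, the function $\mathrm{miss}_{\mathbf{CTxtBd}}(\mathbf M,\cdot)$ is bounded below by a limit-recursive order.*

*Proof.* Use the $\mathbf C^1$ version of the construction. We claim that $\mathbf M$ fails on every $L^k$ with the correct constant advice $e_k$. If all stages end for this $k$, the argument of Case 2 applies. If stage $s$ never ends, use the text $\sigma_sT_{L^k}$. Each initial segment $\tau$ of $T_{L^k}$ omits some $x\ge l_s$, so every conjecture after $\sigma_s$ generates a finite set. But $L^k$ is cofinite.

The set of $k$ for which some stage never ends is r.e. in $\varnothing'$, and for such $k$ the oracle $\varnothing'$ finds a grammar for $L^k$. If this set is finite, grammars for almost all $L^k$ can be computed from $k$. In either case $\varnothing'$ lists grammars for infinitely many distinct exceptions. We obtain an order as at the end of the proof of Theorem 2. ∎

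The gap between sparse and linear exceptions recurs at every level of Fulk's error hierarchy. For fixed $a\in N$, let $X^+=\{x\mid\lfloor x/(a+1)\rfloor\in X\}$ and $\mathscr B_a=\{L^+\mid L\in\mathrm{REC}\}$. The members of $\mathscr B_a$ are unions of *blocks* of $a+1$ consecutive numbers, as are the languages in Theorem 3 of [Ful02].

**COROLLARY 4.** *Let $\varphi$ be optimal and $a\in N$. Count only the exceptions in $\mathscr B_a$ that have a grammar below $n$.*

(a) *For each limit-recursive order $u$, some recursive machine has at most $u(n)$ exceptions under $\mathbf C^a\mathbf{TxtEx}$.*

(b) *Every recursive machine has $\Omega(n)$ exceptions under $\mathbf C^{a+1}\mathbf{TxtBd}$.*

*Proof.* (a) At step $s$ let $e=G(s-1)$ and $H=W_{e,s}\cap\mathrm{content}(T[s])$. Replace $e$ by a grammar, depending only on $e$ and $H$, for the union of the blocks that meet $W_e-H$.

Suppose $L\in\mathscr B_a$ and $G$ converges to $e$ with $W_e=^a\overline L$. Then $H$ converges to the finite set $W_e\cap L$, and every block of $\overline L$ meets $W_e$. So the new sequence is $\mathbf C$-advice for $L$. Give it to the machine that Theorem 2 provides for $u$.

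(b) Given $\mathbf M$, define $\mathbf M'$ as follows. Replace each entry $x$ of the text by the block $\{x\}^+$, and each pause by $a+1$ pauses. Replace each grammar $e$ by $a+1$ copies of a grammar for $W_e^+$ computed from $e$. If $\mathbf M$ conjectures $j$ on the converted input, output a grammar for $\{x\mid(a+1)x\in W_j\}$.

This turns $\mathbf C^1$-advice for $L$ into $\mathbf C^{a+1}$-advice for $L^+$, and converting a conjecture does not increase its number of errors. So if $\mathbf M$ $\mathbf C^{a+1}\mathbf{TxtBd}$-identifies $L^+$, then $\mathbf M'$ $\mathbf C^1\mathbf{TxtBd}$-identifies $L$. Apply Theorem 4 to $\mathbf M'$, and then Lemma 1(b) to the resulting languages $L^+$. ∎

Finally, $\mathbf{Bd}$ cannot be relaxed to $\mathbf{Bc}^*$ in these lower bounds. The argument adapts one of Harrington, reported in [CS83].

**PROPOSITION 1.** *One recursive machine identifies* REC *under $\mathbf{CSTxtBc}^*$ and under $\mathbf C^a\mathbf{TxtBc}^*$ for every $a$.*

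*Proof.* Let $j(s,t)$ be the least $j\le t$, if there is one, with
$$\mathrm{content}(T[s])\subseteq W_{j,t}\quad\text{and}\quad\mathrm{card}(W_{j,t}\cap W_{G(s-1),t})\le j.$$
Conjecture number $s$ generates the union of the sets $W_{j(s,t),t}$ over all $t$ for which $j(s,t)$ is defined.

With either kind of advice there is $Z=^*\overline L$ such that $W_{G(s)}=Z$ for almost all $s$. Let $j^*$ be the least $j$ with $L\subseteq W_j$ and $\mathrm{card}(W_j\cap Z)\le j$. It exists because $L$ has arbitrarily large grammars, and it satisfies $W_{j^*}=^*L$.

For large $s$, every $j<j^*$ has either $\mathrm{content}(T[s])\not\subseteq W_j$ or $\mathrm{card}(W_j\cap Z)>j$. Hence $j(s,t)=j^*$ for almost all $t$, and conjecture $s$ generates a finite variant of $L$. ∎

## 4. CONCLUSIONS

A correct grammar for the complement allows the exceptions to identification to be sparser than any given limit-recursive order. Without an oracle, nothing sparser is possible (Theorem 2 and Corollary 3). In an optimal numbering, sparseness has a price in mind changes that is tight up to constants (Theorem 3). In the same setting, one error in the grammar, or merely semantic convergence, makes a constant fraction of the recursive languages exceptional (Corollary 2).

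Two restrictions should be kept in mind. First, Theorems 3 and 4 are proved only for machines without oracles. Second, we count a language by the size of the grammar that the programmer has to find. If one counts by $\mu(\overline L)$ in an optimal numbering, every recursive machine has $\Omega(n)$ exceptions even with correct advice, since the complements of the languages $L^k$ in Corollary 3 are distinct and uniformly r.e.
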